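\documentclass[12pt]{amsart}
\usepackage[T1]{fontenc}
\usepackage{amssymb}

\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{thm}{Theorem}

\def\E{\mathbb{E}}
\def\R{\mathbb{R}}
\def\TT{\mathbb{T}}
\def\T{\mathcal{T}}
\def\op{\mathrm{op}}
\def\Id{\mathrm{Id}}
\def\1{\mathbf{1}}

\begin{document}

\title[Hidden chains sampled from a reversible process]{Minimax estimation of the transition density of a hidden Markov chain sampled from a reversible process}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A stationary Markov chain is observed with an additive noise of known law, ordinary smooth of order $\gamma$. For a transition density with Sobolev regularity $\Delta$, the classical minimax rate is $n^{-2\Delta/(2\Delta+4\gamma+2)}$. We ask whether it helps to know only that the chain was sampled from some reversible continuous-time Markov process. We show that it does. Up to logarithms, the minimax rate is then obtained by subtracting $\min\{1,(2\gamma+1)/(2\Delta+1)\}$ from $4\gamma+2$, and it is reached without knowing $\Delta$. Chains observed without noise are included. Reversibility and a nonnegative spectrum do not suffice for any gain. The upper bound rests on the sparsification of a high-order root of the transition operator.
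\end{abstract}

\maketitle

\section{Introduction}

We are given observations
\begin{equation}\label{model}
Y_i=X_i+\varepsilon_i,\qquad i=1,\dots,n+1,
\end{equation}
of a real stationary Markov chain $(X_i)$. The errors $\varepsilon_i$ are i.i.d., independent of the chain, and their law is known. The target is the transition density $\Pi=F/f$, where $f$ and $F$ are the densities of $X_i$ and of $(X_i,X_{i+1})$.

Suppose that the characteristic function of the noise decays like $|u|^{-\gamma}$ and that $f$ and $F$ have regularity $\Delta$. Cl\'emen\c{c}on \cite{clem} proved that the minimax squared $L^2$ risk is at least of order
\begin{equation}\label{old}
n^{-\frac{2\Delta}{2\Delta+4\gamma+2}},
\end{equation}
and reached this order up to a logarithm. Lacour \cite{lacour} removed the logarithm by means of a quotient of penalized deconvolution estimators. In \cite{lacourLS} she obtained \eqref{old} with a regularity assumption on $\Pi$ alone. Later works deal for instance with consistency under unknown noise \cite{GLL}, or with rates for finitely many hidden states \cite{AGN}. For directly observed chains, one-dimensional rates are known under strong structural assumptions. Gobet, Hoffmann and Rei\ss{} \cite{GHR} estimate the coefficients of a scalar diffusion, and L\"offler and Picard \cite{LP} estimate transition operators whose singular values decay exponentially.

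The examples in \cite{lacour} share a feature that the estimator does not use. The Gaussian autoregression (with a positive coefficient), the Cox--Ingersoll--Ross chain and the log-volatility are all obtained by sampling a reversible continuous-time Markov process. We call such a chain \emph{reversibly embeddable}. Does this property alone, with no model for the generator, improve on \eqref{old}? One might expect that it does not. In the embedding problem for finite chains (see Kingman \cite{kingman}), the embeddable matrices have nonempty interior, and this remains true among reversible matrices. So no parameter is saved. Moreover jumps are allowed, and the eigenvalues may decay only polynomially.

We prove that the rate nevertheless improves by a power of $n$. Up to a logarithmic factor, the minimax rate over reversibly embeddable chains is
\begin{equation}\label{new}
\rho_n(\Delta)=n^{-\frac{2\Delta}{2\Delta+D}},\qquad
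D=4\gamma+2-\min\Big\{1,\frac{2\gamma+1}{2\Delta+1}\Big\}.
\end{equation}
There is a change of regime at $\Delta=\gamma$. To our knowledge the result is new even without noise, where the dimension $2$ is replaced by $2-1/(2\Delta+1)$. If embeddability is weakened to reversibility with a nonnegative spectrum, all other assumptions being kept, then \eqref{old} remains a lower bound.

We borrow the contrast and the quotient from \cite{lacour}. The approximation of a matrix by a sparse random one comes from Achlioptas and McSherry \cite{AM} and Spielman and Teng \cite{ST}, and our Lemma \ref{power} is an interpolation inequality of Heinz type \cite{heinz}. The new steps are an entropy bound, obtained by applying these tools to a root of $\Pi$ of order about $\ln n$, and the construction of large families of embeddable chains.

Section 2 lists the assumptions and Section 3 defines the estimator. The upper and lower bounds are stated in Section 4 and illustrated in Section 5. Section 6 contains the proofs.

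\section{Notations and Assumptions}

We write $\|\cdot\|$ for $L^2$ norms and $t^*(u)=\int e^{-ixu}t(x)dx$ for the Fourier transform, in one or two variables. A kernel $T(x,y)$ is identified with its integral operator, so that $\|T\|$ is also the Hilbert--Schmidt norm. The operator norm is $\|T\|_{\op}$ and the adjoint is $T^\top$. We put $(s\otimes t)(x,y)=s(x)t(y)$ and
$$\|t\|_{H^\alpha}^2=\frac1{2\pi}\int(1+u^2)^\alpha|t^*(u)|^2du,\qquad
\|T\|_\Delta^2=\int\|T(\cdot,y)\|_{H^\Delta}^2dy.$$
For symmetric $T$, the norm $\|T\|_\Delta$ is equivalent to that of $H^\Delta(\R^2)$. The classes in \cite{lacour} have product weights, but only this isotropic regularity enters the proof of \eqref{old}. The loss is $\|T\|_B^2=\iint_{B^2}T^2$, where $B$ is a fixed compact interval of positive length.

Let $q$ be the law of $\varepsilon_i$ and let $\gamma\geq0$. The first assumption below serves for the upper bound and the second for the lower bounds.
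\begin{description}
\item[A1] $|q^*(u)|\geq k_0(1+u^2)^{-\gamma/2}$ for some $k_0>0$.
\item[A2] $|q^*(u)|\leq k_1(1+u^2)^{-\gamma/2}$. Moreover, for some integer $N\geq\max(\gamma,1)$, outside a compact interval $q$ has a $C^N$ density with $|q^{(j)}|\leq k_1q$ for $j\leq N$.
\end{description}
Both hold for Laplace noise ($\gamma=2$), for Gamma noise of shape $\gamma$, and in the absence of noise ($\gamma=0$).

The transition operator of a reversible chain is self-adjoint on $L^2(f)$. We measure regularity on the corresponding symmetric kernel on $L^2(\R)$,
$$G(x,y)=\frac{F(x,y)}{w(x)w(y)},\qquad w=\sqrt f,$$
with $G=0$ where the denominator vanishes. Let $\Delta>1$ and $L\geq1$.
\begin{description}
\item[A3] The chain is stationary, $F$ is symmetric, $\|G\|_\Delta\leq L$ and $\iint G^2(x,y)e^{|x|/L}dxdy\leq L^2$.
\item[A4] The $\beta$-mixing coefficients satisfy $\beta_l\leq Le^{-l/L}$.
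\item[A5] $f\geq1/L$ on $B$.
\item[A6] There is a strongly continuous semigroup $(P_t)_{t\geq0}$ of self-adjoint Markov operators on $L^2(f)$ such that $P_1$ is the transition operator of the chain.
\end{description}
A Markov operator is one that preserves positivity and constants. Taking the sampling interval equal to $1$ is no restriction. We denote by $\mathcal E_\Delta(L)$ the set of chains satisfying A3--A6. The larger set $\mathcal P_\Delta(L)$ consists of the chains that satisfy A3--A5 and for which the operator $G$ is positive semidefinite.

Since $Gw=w$ and $\|w\|=1$, A3 gives $\|w\|_{H^\Delta}\leq L$. The Sobolev embeddings and the algebra property of $H^\Delta(\R)$ then yield
\begin{equation}\label{bounds}
\|w\|_\infty+\|f\|_{H^\Delta}+\|F\|_\Delta+\|F\|_\infty+\sup_x\|G(x,\cdot)\|\leq C.
\end{equation}
Where $f$ is positive, $G$, $F$ and $\Pi$ are all locally in $H^\Delta$.

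\section{Estimation procedure}

Fix $L$ and $1<\Delta_-<\Delta_+$. We build an estimator for each $\Delta\in[\Delta_-,\Delta_+]$ and then select $\Delta$ from the data.

\subsection{Frequency layers}

Let
$$m=\lceil n^{1/(2\Delta+D)}\rceil,\qquad K=m^{2\Delta/(2\Delta+1)}.$$
These definitions and \eqref{new} give
\begin{equation}\label{mD}
(m/K)^{2\Delta}=K,\qquad m^D=m^{2\gamma+1}\max\{K^{2\gamma+1},m^{2\gamma}\}.
\end{equation}
Put $a_j=2^{j-1}K$ for those $j\geq1$ for which $a_j<m$. We cut the square $[-m,m]^2$ into the $O(\ln n)$ layers
$$\Omega_0=\{|u|\wedge|v|\leq K\},\qquad \Omega_j=\{a_j<|u|\wedge|v|\leq2a_j\},$$
and define $F_j$ by $F_j^*=F^*\1_{\Omega_j}$.

Let $\mathcal N_0$ be the space of real $L^2$ functions with spectrum in $\Omega_0$. For $j\geq1$, let $\mathcal N_j$ be a smallest nonempty set of real $L^2$ functions with spectrum in $\Omega_j$ such that, for every chain in $\mathcal E_\Delta(L)$, the function $F_j$ is within distance $m^{-\Delta}\ln n$ of $\mathcal N_j$. Its size will be bounded by Proposition \ref{entropy}.

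\subsection{Estimation of $f$ and $F$}

For $T$ with compact spectrum, define $V_T$ by $V_T^*(u,v)=T^*(u,v)/[q^*(-u)q^*(-v)]$. By Fourier inversion, $\E V_T(Y_i,Y_{i+1})=\langle T,F\rangle$. The contrast of \cite{lacour} is
$$\Gamma_n(T)=\|T\|^2-\frac2n\sum_{i=1}^nV_T(Y_i,Y_{i+1}).$$
We minimize it separately in each layer:
$$\hat F_j=\arg\min_{T\in\mathcal N_j}\Gamma_n(T),\qquad \hat F=\sum_{j\geq0}\hat F_j.$$
For the stationary density we take
$$\hat f^*(u)=\frac{\1_{\{|u|\leq m\}}}{nq^*(u)}\sum_{l=1}^ne^{-iuY_l}.$$

\subsection{Estimation of $\Pi$}

Let $\hat\Pi_\Delta(x,y)$ be the point of $[0,\sqrt n]$ nearest to $\hat F(x,y)/\max\{\hat f(x),1/L\}$. We choose $\Delta$ by Lepski's method \cite{lepski} in the grid
$$\mathcal D_n=\{\Delta_-+i/\ln n:\ i=0,1,\dots\}\cap[\Delta_-,\Delta_+].$$
Put $t_n(\Delta)=(\ln n)^4\rho_n(\Delta)^{1/2}$, and let $\hat\Delta$ be the largest $\Delta\in\mathcal D_n$ such that
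$$\|\hat\Pi_\Delta-\hat\Pi_{\Delta'}\|_B\leq2t_n(\Delta')\quad\text{for all }\Delta'\in\mathcal D_n\text{ with }\Delta'\leq\Delta.$$
The final estimator is $\tilde\Pi=\hat\Pi_{\hat\Delta}$.

\section{Results}

We begin with the upper bound.

\begin{thm}\label{upper}
Under A1, there is a constant $C$ such that, for $n$ large enough and all $\Delta\in[\Delta_-,\Delta_+]$,
$$\sup_{\mathcal E_\Delta(L)}\E\|\tilde\Pi-\Pi\|_B^2\leq C(\ln n)^8\rho_n(\Delta).$$
\end{thm}

The power of $n$ is optimal. In the next two statements, the infimum is over all estimators based on \eqref{model}.

\begin{thm}\label{lower}
Assume A2 and let $\Delta>1$. There are $L_0$ and $c>0$ such that, for $L\geq L_0$ and $n$ large enough,
$$\inf_{\hat\Pi}\sup_{\mathcal E_\Delta(L)}\E\|\hat\Pi-\Pi\|_B^2\geq c\rho_n(\Delta).$$
\end{thm}

The obvious consequences of A6 are that $G$ is symmetric and positive semidefinite. Neither these properties nor the conditions A3--A5 account for the gain.

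\begin{thm}\label{psd}
Assume A2 and let $\Delta>1$. There are $L_0$ and $c>0$ such that, for $L\geq L_0$ and $n$ large enough,
$$\inf_{\hat\Pi}\sup_{\mathcal P_\Delta(L)}\E\|\hat\Pi-\Pi\|_B^2\geq cn^{-\frac{2\Delta}{2\Delta+4\gamma+2}}.$$
\end{thm}

The two regimes in \eqref{new} can be read as follows.
\begin{itemize}
\item If $\Delta\leq\gamma$, then $D=4\gamma+1$. The noise is paid for in both variables, but the dimension in only one.
\item If $\Delta\geq\gamma$, then
$$\frac D\Delta=(2\gamma+1)\Big(\frac1\Delta+\frac1{\Delta+1/2}\Big).$$
This is the exponent of a bivariate deconvolution problem with regularities $\Delta$ and $\Delta+1/2$. Embeddability is thus worth half a derivative in one variable.
\end{itemize}

Theorem \ref{upper} comes from the following bound, in which the noise plays no part. Let $H_a$ be the Fourier multiplier $\1_{\{|u|>a\}}$ on $L^2(\R)$. The kernel $H_aFH_a$ is the part of $F$ whose two frequencies both exceed $a$.

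\begin{prop}\label{entropy}
Let $m\geq3$ be an integer and $1\leq a\leq m$. As the chain ranges over $\mathcal E_\Delta(L)$, the kernels $H_aFH_a$ can be covered by at most
$$\exp\{Cm(m/a)^{2\Delta}(\ln m)^5\}$$
balls of $L^2(\R^2)$ of radius $Cm^{-\Delta}\sqrt{\ln m}$. For $\Delta\in[\Delta_-,\Delta_+]$, the constant depends only on $L$, $\Delta_-$ and $\Delta_+$.
\end{prop}

At frequencies comparable to $m$ there are therefore about $m$ effective parameters, against $m^2$ in a Sobolev ball. The reason is that $P_1$ is the $k$th power of a Markov operator, with $k$ of order $\ln m$. Eigenvalues of $P_1$ that are polynomially small in $m$ become of order one for this root, so a rough approximation of the root in operator norm is enough. A Markov operator on $m$ states has such an approximation with about $m$ nonzero entries.

We do not determine the exact logarithmic factor, and we do not treat supersmooth noise. The estimator searches through large nets, and we do not know whether a polynomial-time procedure reaches \eqref{new}.

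\section{Examples}

\subsection{Sampled diffusions}

For a sampled Ornstein--Uhlenbeck process, $G$ is a Gaussian function on $\R^2$. The chain belongs to $\mathcal E_\Delta(L)$ for every $\Delta>1$ and a suitable $L$. For the Cox--Ingersoll--Ross process, scaled so that $f(x)\propto x^{\kappa/2-1}e^{-x}$ and with one-step correlation $\varrho$, we have for $x,y>0$
$$G(x,y)\propto\exp\Big(-\frac{(1+\varrho)(x+y)}{2(1-\varrho)}\Big)I_{\kappa/2-1}\Big(\frac{2\sqrt{\varrho xy}}{1-\varrho}\Big),$$
where $I_{\kappa/2-1}$ is the modified Bessel function. The assumptions hold for $B\subset(0,\infty)$ and $1<\Delta<\kappa/4$. Here $G$ is less regular than $F$ along the axes. These particular chains can be estimated faster than \eqref{new}, which is a rate for the whole class.

\subsection{Processes with jumps}

Let $(U_t)$ be a stationary symmetric variance-gamma process modulo $1$, whose increment over a unit of time has Fourier coefficients $(1+j^2)^{-b}$. Let $X_i=\ln(U_i/(1-U_i))$. This chain lies in some $\mathcal E_\Delta(L)$ whenever $1<\Delta<2b-1/2$. Its eigenvalues $(1+j^2)^{-b}$ decay polynomially, so it is outside the settings of \cite{GHR} and \cite{LP}.

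\subsection{Some exponents}

Take $\Delta=2$. Without noise, the rate passes from $n^{-2/3}$ to $n^{-20/29}$. With exponential noise it passes from $n^{-2/5}$ to $n^{-20/47}$, and with Laplace noise from $n^{-2/7}$ to $n^{-4/13}$.

\section{Proofs}

The letters $C$ and $c$ denote positive constants that do not depend on $n$ or $m$, and $n$ is taken large enough. The lemmas are proved in Section \ref{tech}.

\subsection{Proof of Proposition \ref{entropy}}

Put $\delta=m^{-\Delta}$ and $k=\lceil(\Delta+1)\ln m\rceil+1$. Consider a chain in $\mathcal E_\Delta(L)$ and let $M$ be the multiplication by $w$. Define $Q=MP_{1/k}M^{-1}$ on $L^2(\{f>0\})$, and $Q=0$ on its orthogonal complement in $L^2(\R)$. Then $Q$ is a contraction that preserves positivity, and $Q^k=G$. It is positive semidefinite because $P_{1/k}=P_{1/(2k)}^2$.

\smallskip
\emph{Step 1: reduction to a matrix.}
Let $r=\lceil\Delta_+\rceil$ and $\ell=\lceil2\Delta L\ln m\rceil$. Divide $[-\ell,\ell]$ into intervals of length $1/m$. Let $E$ be the orthogonal projection on the functions that vanish outside $[-\ell,\ell]$ and are polynomials of degree at most $r$ on each interval. Its rank is $d\leq Cm\ln m$. The usual bound for piecewise polynomial approximation and A3 give
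\begin{equation}\label{approx}
\|(\Id-E)G\|^2\leq Cm^{-2\Delta}\|G\|_\Delta^2+L^2e^{-\ell/L}\leq C\delta^2.
\end{equation}
Set $A=EQE$. By Lemma \ref{compress},
\begin{equation}\label{GA}
\|G-A^k\|\leq C\sqrt k\,\delta.
\end{equation}

\emph{Step 2: a partition of the class.}
Let $\phi_{I,0},\dots,\phi_{I,r}$ be the orthonormal Legendre polynomials on an interval $I$ of the subdivision. We have $|\phi_{I,i}|\leq\sqrt{2r+1}\,\phi_{I,0}$. Since $Q$ preserves positivity,
$$|\langle\phi_{I,i},Q\phi_{I',i'}\rangle|\leq(2r+1)\langle\phi_{I,0},Q\phi_{I',0}\rangle.$$
The matrix $(\langle\phi_{I,0},Q\phi_{I',0}\rangle)_{I,I'}$ is a contraction. Hence, in this basis, the matrix of the absolute values of the entries of $A$ has operator norm at most $(2r+1)(r+1)$.

Let $\epsilon=(a/m)^\Delta/k$. We apply Lemma \ref{sparse} to $A$, and the volume bound for the unit ball of $\R^d$ to $Ew$. This divides $\mathcal E_\Delta(L)$ into cells such that any two chains in the same cell satisfy
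\begin{equation}\label{cell}
\|A-A'\|_{\op}\leq\epsilon,\qquad\|E(w-w')\|\leq\delta,
\end{equation}
where primes refer to the second chain. The logarithm of the number of cells is at most
$$Cd\epsilon^{-2}\ln^2(2d/\epsilon)+d\ln(C/\delta)\leq Cm(m/a)^{2\Delta}(\ln m)^5.$$

\emph{Step 3: the diameter of a cell.}
As $w=Gw$ and $w'=G'w'$, inequalities \eqref{approx} and \eqref{cell} give $\|w-w'\|\leq C\delta$. Since $F'=M'G'M'$, it follows from \eqref{bounds} that $\|F'-MG'M\|\leq C\delta$. Put $J=H_aM$, so that $\|J\|_{\op}\leq C$. Using $F=MGM$ and \eqref{GA} for both chains, we get
\begin{equation}\label{diam}
\|H_a(F-F')H_a\|\leq C\sqrt k\,\delta+\|J(A^k-A'^k)J^\top\|.
\end{equation}

Multiplication by $w$ is bounded on $H^\Delta(\R)$, so $\|JG\|$ and $\|JG'\|$ are at most $Ca^{-\Delta}$. For $x\geq0$ we have $x^{2k-2}\leq e^2x^{2k}+e^{-2(k-1)}$. Applying this to the eigenvalues of $A$ gives
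$$\|JA^{k-1}\|^2\leq e^2\|JA^k\|^2+Cde^{-2(k-1)}\leq C(a^{-2\Delta}+k\delta^2),$$
and the same bound holds for $A'$. By Lemma \ref{power}, the last term of \eqref{diam} is at most $Ck\epsilon(a^{-\Delta}+\sqrt k\,\delta)$. Since $k\epsilon a^{-\Delta}=\delta$ and $k\epsilon\leq1$, the left side of \eqref{diam} is at most $C\sqrt k\,\delta$. \qed

\subsection{Proof of Theorem \ref{upper}}

Fix $\Delta$ and a chain in $\mathcal E_\Delta(L)$. We first show that, with probability at least $1-Cn^{-3}\ln n$,
\begin{equation}\label{whp}
\|\hat\Pi_\Delta-\Pi\|_B^2\leq C(\ln n)^7\rho_n(\Delta).
\end{equation}
All constants are uniform in $\Delta\in[\Delta_-,\Delta_+]$. Note that $m^{-2\Delta}$ and $m^D/n$ are both of order $\rho_n(\Delta)$.

Let $l=\lceil4L\ln n\rceil+1$ and split $\{1,\dots,n\}$ into residue classes modulo $l$. Each has at least $n/(2l)$ elements. In a class of size $n'$, the joint law of the pairs $(Y_i,Y_{i+1})$ is within total variation $n'\beta_{l-1}$ of the product law. These errors add up to at most $Ln^{-3}$. An average over $\{1,\dots,n\}$ is a convex combination of the class averages. We may therefore use inequalities for independent variables in each class.

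\smallskip
\emph{The linear parts.}
The estimator $\hat F_0$ is an average of $L^2$-valued variables with mean $F_0$. Their Fourier transforms have modulus $\1_{\Omega_0}/|q^*(u)q^*(v)|$, so their norms are at most $C(Km)^{\gamma+1/2}$. The variance bound and the bounded differences inequality give, with probability at least $1-Cn^{-3}$,
$$\|\hat F_0-F_0\|^2\leq C(\ln n)^2(Km)^{2\gamma+1}/n\leq C(\ln n)^2\rho_n(\Delta).$$
In the same way, using \eqref{bounds} for the bias, $\|\hat f-f\|^2\leq C(\ln n)^2\rho_n(\Delta)$.

\smallskip
\emph{The other layers.}
Let $j\geq1$ and $a=a_j$. Since $F_j$ is an orthogonal projection of $H_aFH_a$, Proposition \ref{entropy} gives
$$\ln|\mathcal N_j|+4\ln n\leq x_j:=Cm(m/a)^{2\Delta}(\ln n)^5.$$
Let $Z_n(T)=n^{-1}\sum_iV_T(Y_i,Y_{i+1})-\langle T,F\rangle$. If $\|T\|=1$ and $T$ has its spectrum in $\Omega_j$, then A1 gives
$$\|V_T\|\leq C(am)^\gamma,\qquad\|V_T\|_\infty\leq C(am)^{\gamma+1/2}.$$
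The density of $(Y_i,Y_{i+1})$ is bounded by $\|F\|_\infty$. Let $T_j$ be a point of $\mathcal N_j$ nearest to $F_j$, and let $z_j$ be the maximum of $|Z_n(T-T_j)|/\|T-T_j\|$ over $T\in\mathcal N_j$, with $0/0=0$. By Bernstein's inequality and a union bound, with probability at least $1-Cn^{-3}$,
$$z_j^2\leq C(am)^{2\gamma}\,\frac{lx_j}{n}\Big(1+\frac{am\,lx_j}{n}\Big).$$
By \eqref{mD}, we have $a(m/a)^{2\Delta}\leq K^2$ and $n\geq cm^{2\Delta+1}K$. Thus $am\,lx_j/n\leq Cm^{2-2\Delta}(\ln n)^6$, which tends to $0$. The function $a\mapsto a^{2\gamma}(m/a)^{2\Delta}$ is monotone, so on $[K,m]$ it is at most $\max\{K^{2\gamma+1},m^{2\gamma}\}$. Hence
$$z_j^2\leq C(\ln n)^6m^D/n.$$
The inequality $\Gamma_n(\hat F_j)\leq\Gamma_n(T_j)$ reads
$$\|\hat F_j-F_j\|^2\leq\|T_j-F_j\|^2+2Z_n(\hat F_j-T_j).$$
It implies $\|\hat F_j-F_j\|\leq\|T_j-F_j\|+2z_j$, and so $\|\hat F_j-F_j\|^2\leq C(\ln n)^6\rho_n(\Delta)$.

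The layers are orthogonal, and $\|F-\sum_jF_j\|^2\leq Cm^{-2\Delta}$ by \eqref{bounds}. Therefore $\|\hat F-F\|^2\leq C(\ln n)^7\rho_n(\Delta)$. On $B^2$ we have $\Pi\leq C$ and
$$|\hat\Pi_\Delta-\Pi|\leq L\big(|\hat F-F|+\Pi|\hat f-f|\big).$$
This proves \eqref{whp}.

\smallskip
\emph{Adaptation.}
Let $\Delta_0$ be the largest point of $\mathcal D_n$ not exceeding $\Delta$. The classes are nested. So, outside an event of probability at most $n^{-2}$, \eqref{whp} gives $\|\hat\Pi_{\Delta'}-\Pi\|_B\leq t_n(\Delta')$ for all $\Delta'\leq\Delta_0$ in $\mathcal D_n$. The ratio $D/\Delta$ decreases with $\Delta$, and hence so does $t_n$. It follows that $\hat\Delta\geq\Delta_0$ and that $\|\tilde\Pi-\Pi\|_B\leq3t_n(\Delta_0)$. Since $\Delta-\Delta_0\leq1/\ln n$, we have $t_n(\Delta_0)\leq Ct_n(\Delta)$. On the exceptional event the loss is at most $Cn$, which contributes $C/n$ to the risk. \qed

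\subsection{Proof of Theorem \ref{lower}}\label{seclow}

Let $r=\lceil\Delta\rceil$ and $\nu=\Delta/(2\Delta+D)$. Let $\eta\in(0,1/5)$ be the constant that Lemma \ref{embed} associates with $r$ and $\nu$.

\smallskip
\emph{Chains on the circle.}
Fix a positive $C^\infty$ density $f$ that is constant on $B$, gives $B$ the mass $1-\eta$, and is proportional to $e^{-|x|}$ for large $|x|$. Let $\Phi$ be its distribution function and let $I=\Phi(B)$, an interval of length $1-\eta$. A symmetric transition density $g$ on $\TT=\R/\mathbb Z$ defines a stationary chain $(U_i)$ with uniform marginals. For $X_i=\Phi^{-1}(U_i)$ we have
$$G(x,y)=w(x)w(y)g(\Phi(x),\Phi(y)),\qquad\|\Pi-\Pi'\|_B=\|g-g'\|_{L^2(I^2)}.$$
The map $\psi\mapsto w\cdot(\psi\circ\Phi)$ is bounded from $H^\alpha(\TT)$ to $H^\alpha(\R)$ for integers $\alpha\geq0$, and hence for all $\alpha\geq0$ by interpolation. Suppose that $1/2\leq g\leq2$ and $\|g\|_\Delta\leq C$, the norm being taken on $\TT$. Then A3--A5 hold for all $L$ above some $L_0$; for A4, Doeblin's condition gives $\beta_l\leq2^{-l}$.

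Let $p$ be the density of $Y_1$, which does not depend on $g$. We write
$$\T\psi(y)=\E[\psi(U_1)\mid Y_1=y].$$
This is a contraction from $L^2(\TT)$ to $L^2(p)$, and $\|\T\psi\|$ denotes the norm in $L^2(p)$.

\smallskip
\emph{Building blocks.}
Take $\varphi\in C_c^\infty(0,1)$ with $\varphi\geq0$, $\|\varphi\|=1$ and $\varphi^2\leq1+\eta$. Define signs $s_i$ by $\sum_{i=0}^{2^N-1}s_iz^i=\prod_{j=0}^{N-1}(1-z^{2^j})$, and let
$$\chi(x)=\sum_{i=0}^{2^N-1}s_i\varphi(2^Nx-i).$$
Then $\|\chi\|=1$, $\chi^2\leq1+\eta$, and $\chi^*$ vanishes to order $N$ at $0$. So $\chi$ is the $N$th derivative of a function in $C_c^\infty(0,1)$.

Divide a fixed interval $I'\subset I$ into $m$ equal parts, and place on each a rescaled copy of $\chi$ with norm $1$. We call these copies the standard basis of their span $\mathcal V(I',m)$. For $\psi\in\mathcal V(I',m)$, disjointness of the supports gives $\|\psi\|_{H^r}\leq Cm^r\|\psi\|$ and $\|\psi\|_{H^{-N}}\leq Cm^{-N}\|\psi\|$. By interpolation and Lemma \ref{noise},
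\begin{equation}\label{V}
\|\psi\|_{H^\Delta}\leq Cm^\Delta\|\psi\|,\qquad\|\T\psi\|\leq Cm^{-\gamma}\|\psi\|.
\end{equation}

\emph{Reduction.}
In each of the two regimes we construct kernels
$$g_\theta=1+h_\theta,\qquad h_\theta=\mu(R+S)(R+S)^\top,$$
that satisfy the hypotheses of Lemma \ref{embed}, as well as $\|h_\theta\|_\Delta\leq C$ and $\|h_\theta\|_\infty\leq1/4$. The lemma provides kernels $\tilde g_\theta$ whose chains belong to $\mathcal E_\Delta(L)$, with $\|\tilde g_\theta-g_\theta\|_\infty\leq n^{-2}$. The laws of the observations under $g_\theta$ and $\tilde g_\theta$ are then within total variation $1/n$. Estimators may be taken uniformly bounded, since the targets are. The minimax risks over the two families thus differ by $O(1/n)=o(\rho_n(\Delta))$, and it suffices to treat the $g_\theta$.

In both constructions, the $C^{r+2}$ norms of $R$ and $S$ are at most $Cm^{r+3}\leq n^{r+3}$, and $\mu=m^{-\Delta}\leq n^{-\nu}$.

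\smallskip
\emph{Case $\Delta\leq\gamma$.}
Let $m=\lceil C_1n^{1/(2\Delta+4\gamma+1)}\rceil$ with $C_1\geq1$, and let $(\chi_j)$ be the standard basis of $\mathcal V(I,m)$. For $\theta\in\{-1,1\}^m$ put
$$b_\theta=m^{-1/2}\sum_j\theta_j\chi_j,\qquad R=b_\theta\otimes b_\theta,\qquad S=0.$$
The function $b_\theta$ has norm $1$ and mean $0$, and $b_\theta^2\leq(1+\eta)/(1-\eta)\leq1+5\eta$. Together with \eqref{V}, this gives all the required conditions.

By Hoeffding's inequality there is a set of at least $e^{cm}$ sign vectors such that $|\langle b_\theta,b_{\theta'}\rangle|\leq1/2$ for any two of them. For these, $\|h_\theta-h_{\theta'}\|^2\geq3\mu^2/2$. By Lemma \ref{KL} and \eqref{V}, the Kullback--Leibler divergence of the law of the observations from $p^{\otimes(n+1)}$ is at most $Cnm^{-4\gamma-2\Delta}$. This is below $cm/4$ if $C_1$ is large. Fano's lemma \cite{tsybakov} then gives a minimax risk of at least $c\mu^2\geq c\rho_n(\Delta)$.

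\smallskip
\emph{Case $\Delta>\gamma$.}
Let $m=\lceil n^{1/(2\Delta+D)}\rceil$ and $K=\lceil m^{2\Delta/(2\Delta+1)}\rceil$, so that $\mu\leq CK^{-\Delta-1/2}$. Split $I$ into two intervals $I_1$ and $I_2$ of lengths $1-2\eta$ and $\eta$. Let $\varphi_1,\dots,\varphi_{2^NK}$ be the copies of $\varphi$ with norm $1$ on the $2^NK$ equal parts of $I_1$. Put
$$\bar\varphi=(2^NK)^{-1/2}\sum_i\varphi_i,\qquad R=\sum_i\varphi_i\otimes\varphi_i-\bar\varphi\otimes\bar\varphi.$$
Then $R$ is the orthogonal projection on the combinations of the $\varphi_i$ with mean zero. Since the $\varphi_i$ are nonnegative,
$$R(x,y)\geq-\frac{1+\eta}{1-2\eta}\geq-1-5\eta.$$

Let $(\chi_a)_{a\leq K}$ and $(\chi'_b)_{b\leq m}$ be the standard bases of $\mathcal V(I_1,K)$ and $\mathcal V(I_2,m)$. By construction, $R\chi_a=\chi_a$ and $R\chi'_b=0$. For $\theta\in[-1,1]^{K\times m}$ put
$$S=\sigma\sum_{a,b}\theta_{ab}\,\chi'_b\otimes\chi_a,\qquad\sigma=\frac{c_1}{\sqrt{Km}}.$$
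The terms have disjoint supports, so $|S|\leq\eta$ for a small constant $c_1$. Also $SR=S$, $RS=0$ and $S^\top1=0$, so that
$$h_\theta=\mu(R+S+S^\top+SS^\top).$$
We have $\|R\|_\Delta\leq CK^{\Delta+1/2}$. By \eqref{V}, the same norm of each of the other three terms is at most $Cm^\Delta$. Thus $\|h_\theta\|_\Delta\leq C$. Moreover $\|h_\theta\|_\infty\leq C\mu K\to0$. All the required conditions hold.

Now $\int R(x,y)^2dx=R(y,y)$ is at most $CK$ on $I_1$ and vanishes on $I_2$. As $\Delta>\gamma$,
\begin{equation}\label{rows}
\int h_\theta(x,y)^2dx\leq
\begin{cases}
C\mu^2K\leq CK^{-2\gamma},&y\in I_1,\\
C\mu^2\leq Cm^{-2\gamma},&y\in I_2.
\end{cases}
\end{equation}
Differentiating in one coordinate gives
$$\frac{\partial h_\theta}{\partial\theta_{ab}}=\mu\sigma(\chi'_b\otimes\psi+\psi\otimes\chi'_b),\qquad\psi=\chi_a+S\chi_a,$$
where $S\chi_a\in\mathcal V(I_2,m)$ has norm at most $1$. By Lemma \ref{fisher}, \eqref{V} and \eqref{rows}, the Fisher information of the observations for $\theta_{ab}$ is at most
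$$Cn\mu^2\sigma^2(Km)^{-2\gamma}\leq Cnm^{-2\Delta}(Km)^{-2\gamma-1}\leq C,$$
uniformly in $\theta$.

Give the coordinates independent priors with density $\cos^2(\pi t/2)$ on $[-1,1]$, whose Fisher information is $\pi^2$. By the van Trees inequality \cite{GL}, every estimator of $\theta_{ab}$ has Bayes quadratic risk at least $1/(C+\pi^2)$. The functions $\chi'_b\otimes\chi_a$ are orthonormal in $L^2(I^2)$, and $\langle g_\theta,\chi'_b\otimes\chi_a\rangle=\mu\sigma\theta_{ab}$. By Bessel's inequality, the minimax risk is at least $cKm\mu^2\sigma^2\geq c\rho_n(\Delta)$. \qed

\subsection{Proof of Theorem \ref{psd}}

We keep the setting of Section \ref{seclow}. Let $m=\lceil C_1n^{1/(2\Delta+4\gamma+2)}\rceil$ and let $(\chi_j)$ be the standard basis of $\mathcal V(I,m)$. For an absolute constant $C_0$, at least half of the symmetric $m\times m$ sign matrices $\theta$ satisfy $\|\theta\|_{\op}\leq C_0\sqrt m$. By Hoeffding's inequality and a greedy choice, we find $e^{cm^2}$ of them that differ pairwise in at least $cm^2$ entries. Put
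$$h_\theta=m^{-\Delta-1}\sum_{i,j}\big(\theta_{ij}+C_0\sqrt m\,\1_{\{i=j\}}\big)\chi_i\otimes\chi_j.$$
These kernels are positive semidefinite. They satisfy $\|h_\theta\|\leq Cm^{-\Delta}$, $\|h_\theta\|_\Delta\leq C$ and $\|h_\theta\|_\infty\leq Cm^{1/2-\Delta}$. Hence the chains defined by $1+h_\theta$ belong to $\mathcal P_\Delta(L)$. Their mutual distances are at least $cm^{-\Delta}$. By Lemma \ref{KL}, the divergences from $p^{\otimes(n+1)}$ are at most $Cnm^{-4\gamma-2\Delta}$, which is below $cm^2/4$ if $C_1$ is large. Fano's lemma concludes the proof. \qed

\subsection{Technical Lemmas}\label{tech}

\begin{lem}\label{compress}
Let $Q$ be a positive semidefinite operator such that $Q^k$ is Hilbert--Schmidt, and let $E$ be an orthogonal projection. Then
$$\|Q^k-(EQE)^k\|^2\leq4k\|(\Id-E)Q^k\|^2.$$
\end{lem}

\begin{proof}
Write $Q=\sum_i\lambda_iv_i\otimes v_i$ with orthonormal $v_i$. Let $A=EQE$ and $e_i=\|(\Id-E)v_i\|^2$. Then
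$$\langle v_i,Av_i\rangle\geq\lambda_i\langle v_i,Ev_i\rangle^2=\lambda_i(1-e_i)^2.$$
Jensen's inequality gives $\langle v_i,A^kv_i\rangle\geq\lambda_i^k(1-e_i)^{2k}\geq\lambda_i^k(1-2ke_i)$. By the min-max principle, $\|A^k\|\leq\|Q^k\|$. Therefore
$$\|Q^k-A^k\|^2\leq2\sum_i\lambda_i^{2k}-2\sum_i\lambda_i^k\langle v_i,A^kv_i\rangle\leq4k\sum_i\lambda_i^{2k}e_i,$$
and the last sum equals $\|(\Id-E)Q^k\|^2$.
\end{proof}

\begin{lem}\label{power}
Let $A$ and $A'$ be positive semidefinite operators of finite rank, let $J$ be bounded, and let $k\geq2$. Then
$$\|J(A^k-A'^k)J^\top\|\leq k\|J\|_{\op}\|A-A'\|_{\op}\max\{\|JA^{k-1}\|,\|JA'^{k-1}\|\}.$$
\end{lem}

\begin{proof}
Denote the right side by $kb$. We have
$$J(A^k-A'^k)J^\top=\sum_{j=0}^{k-1}JA^j(A-A')A'^{k-1-j}J^\top.$$
The terms $j=0$ and $j=k-1$ have norm at most $b$. For the others, define complex powers through the nonzero eigenvalues, and consider
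$$z\mapsto JA^z(A-A')A'^{k-1-z}J^\top.$$
This function takes Hilbert--Schmidt values, and it is analytic and bounded on the strip $0\leq\operatorname{Re}z\leq k-1$. Imaginary powers are contractions, so its norm is at most $b$ on both boundary lines. The three lines theorem gives the same bound inside the strip.
\end{proof}

\begin{lem}\label{sparse}
Consider the symmetric $d\times d$ matrices $A$ such that $(|A_{ij}|)_{i,j}$ has operator norm at most $c_0$. For $0<\epsilon\leq1$, they can be covered by $\exp\{Cd\epsilon^{-2}\ln^2(2d/\epsilon)\}$ balls of radius $\epsilon$ in operator norm, where $C$ depends only on $c_0$.
\end{lem}

\begin{proof}
Let $s_i=1+\lfloor\sum_j|A_{ij}|\rfloor$. Applying the hypothesis to the vector $(1,\dots,1)$ gives $\sum_is_i^2\leq Cd$. Let $t=\lceil3\epsilon^{-2}\ln(6d)\rceil$ and $u_{ij}=1/(t\max\{s_i,s_j\})$. Independently for $i\leq j$, round $A_{ij}$ at random and without bias to one of the two adjacent multiples of $u_{ij}$. This defines a symmetric matrix $\tilde A$ with
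$$|\tilde A_{ij}-A_{ij}|\leq\frac1t,\qquad\operatorname{Var}\tilde A_{ij}\leq u_{ij}|A_{ij}|,\qquad\mathbb P(\tilde A_{ij}\neq0)\leq\frac{|A_{ij}|}{u_{ij}}.$$

Thus $\tilde A-A$ is a sum of independent centered symmetric matrices of norm at most $b=1/t$. The matrix $\E(\tilde A-A)^2$ is diagonal, with norm at most $v=1/t$. For such a sum, the matrix Bernstein inequality \cite[Theorem 1.4]{tropp} gives
$$\mathbb P(\|\tilde A-A\|_{\op}>\epsilon)\leq2d\exp\Big(-\frac{\epsilon^2/2}{v+b\epsilon/3}\Big)\leq\frac13.$$
The expected number of nonzero entries of $\tilde A$ is at most
$$t\sum_{i,j}|A_{ij}|(s_i+s_j)\leq2t\sum_is_i^2\leq Ctd.$$
So some realization of $\tilde A$ is within $\epsilon$ of $A$ and has at most $Ctd$ nonzero entries. Each entry is a fraction whose numerator and denominator are bounded by $Ctd$. There are at most $(Ctd)^{Ctd}$ such matrices.
\end{proof}

\begin{lem}\label{embed}
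Let $r\geq1$ be an integer and $0<\nu\leq1$. There is $\eta\in(0,1/5)$ such that the following holds for $n$ large enough. Let $0<\mu\leq n^{-\nu}$, and let $R$ and $S$ be kernels on $\TT^2$ with $C^{r+2}$ norms at most $n^{r+3}$. Assume that $R$ is an orthogonal projection and that
\begin{gather*}
R1=S^\top1=0,\qquad SR=S,\qquad RS=0,\\
R(x,y)\geq-1-5\eta,\qquad|S(x,y)|\leq\eta.
\end{gather*}
Then there is a strongly continuous semigroup of self-adjoint Markov operators on $L^2(\TT)$ whose kernel $\tilde g$ at time $1$ satisfies
$$|\tilde g-1-\mu(R+S)(R+S)^\top|_r\leq n^{-2},$$
where $|T|_r=\max_{0\leq j\leq r}\|\partial_x^jT\|_\infty$.
\end{lem}

\begin{proof}
Put
$$\omega=n^{-4r-15},\qquad\lambda=3+\frac{(4r+15)(r+1)}2,\qquad\Lambda=\lambda\ln n.$$
Let $W=R+S$, and let $\1$ be the operator with constant kernel $1$. Define
$$Q=\1+\Lambda^{-1}\ln(\Id+\mu e^\Lambda WW^\top).$$
Since $W^\top1=0$, the self-adjoint operator $Q$ fixes constants, and
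\begin{equation}\label{exp}
e^{-\Lambda}\sum_{j\geq1}\frac{\Lambda^j}{j!}Q^j=(1-e^{-\Lambda})\1+\mu WW^\top.
\end{equation}

We first show that $Q$ has a nonnegative kernel. The range of $R$ contains the range of $W^\top$, and on it $W^\top W=\Id+S^\top S$. Hence $Q=\1+W\phi(S^\top S)W^\top$, where
$$\phi(z)=\frac{\ln(1+\mu e^\Lambda(1+z))}{\Lambda(1+z)}=\sum_{j\geq0}\phi_jz^j.$$
For large $n$ we have $|\phi|\leq3$ on the disc $|z|\leq1/2$, so $|\phi_j|\leq3\cdot2^j$. Also $0\leq\phi_0\leq1-\nu/(2\lambda)$. Expanding the product gives
\begin{align*}
Q=\1&+\phi_0(R+S+S^\top+SS^\top)\\
&+\sum_{j\geq1}\phi_j(\Id+S)(S^\top S)^j(\Id+S^\top).
\end{align*}
The supremum norm of kernels on $\TT^2$ is submultiplicative. So, with an absolute constant $C$,
$$Q(x,y)\geq1-\Big(1-\frac\nu{2\lambda}\Big)(1+5\eta)-C\eta.$$
This is nonnegative if $\eta$ is small in terms of $r$ and $\nu$, and $Q$ is then a Markov kernel. In each product of the expansion, derivatives fall only on the first and last factors. Therefore $\|Q\|_{C^{r+2}}\leq Cn^{2r+6}$.

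The semigroup generated by $\Lambda(Q-\Id)$ has an atom of mass $e^{-\Lambda}$ at time $1$. To remove it we add a slow Brownian motion, and take the generator $\Lambda(Q-\Id)+\omega\partial_x^2$. Let $\mathcal H_s=\exp(s\omega\partial_x^2)$. Conditioning on the jump times gives
$$\tilde g=e^{-\Lambda}\mathcal H_1+e^{-\Lambda}\sum_{j\geq1}\frac{\Lambda^j}{j!}\,\E[\mathcal H_{s_0}Q\mathcal H_{s_1}\cdots Q\mathcal H_{s_j}],$$
where $(s_0,\dots,s_j)$ is uniform on the simplex. The product in the expectation differs from $Q^j$ by
$$\sum_{i=0}^jQ^i(\mathcal H_{s_i}-\Id)(Q\mathcal H_{s_{i+1}})\cdots(Q\mathcal H_{s_j}).$$
Multiplication on the right by a self-adjoint Markov operator does not increase $|\cdot|_r$. For $s\leq1$ we have $\|(\mathcal H_s-\Id)\psi\|_\infty\leq\omega\|\psi''\|_\infty$. Hence, for $i\geq1$,
$$|(\mathcal H_s-\Id)Q|_r\leq\omega\|Q\|_{C^{r+2}},\qquad|Q^i(\mathcal H_s-\Id)|_r\leq\omega\|Q\|_{C^{r+2}}^2.$$
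Finally, $|\mathcal H_1|_r\leq C\omega^{-(r+1)/2}$. Comparing with \eqref{exp}, we obtain
$$|\tilde g-1-\mu WW^\top|_r\leq C(\Lambda+1)\omega n^{4r+12}+Ce^{-\Lambda}\omega^{-(r+1)/2}\leq n^{-2}$$
for $n$ large enough.
\end{proof}

The last three lemmas use the notation of Section \ref{seclow}.

\begin{lem}\label{noise}
Under A2, every $\psi\in L^2$ supported in $I$ satisfies $\|\T\psi\|\leq C\|\psi\|_{H^{-\gamma}}$.
\end{lem}

\begin{proof}
We have $\T\psi=(q*\tilde\psi)/p$, where $\tilde\psi=f\cdot(\psi\circ\Phi)$ is an affine rescaling of $\psi$ supported in $B$. Let $B'$ be a large compact interval. As $p$ is positive and continuous, Plancherel's formula gives
$$\int_{B'}\frac{(q*\tilde\psi)^2}{p}\leq C\|q*\tilde\psi\|^2\leq C\|\psi\|^2_{H^{-\gamma}}.$$
Let $\zeta$ be a smooth function equal to $1$ on $B$ and supported in a compact interval $B_1$. For $y\notin B'$, the bound $|q'|\leq k_1q$ gives
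$$\max_{B_1}q(y-\cdot)\leq C\min_{B_1}q(y-\cdot)\leq Cp(y).$$
By A2 it follows that
$$|q*\tilde\psi(y)|\leq\|\zeta q(y-\cdot)\|_{H^N}\|\tilde\psi\|_{H^{-N}}\leq Cp(y)\|\psi\|_{H^{-\gamma}}.$$
This bounds the integral over the complement of $B'$.
\end{proof}

\begin{lem}\label{KL}
Let $\mathcal V$ be a finite-dimensional space of functions on $\TT$ with mean zero, such that $\|\T\psi\|\leq\tau\|\psi\|$ on $\mathcal V$. Let $h\in\mathcal V\otimes\mathcal V$ be symmetric with $|h|\leq1/4$. For $g=1+h$, the Kullback--Leibler divergence of the law of $(Y_1,\dots,Y_{n+1})$ from $p^{\otimes(n+1)}$ is at most $4n\tau^4\|h\|^2$.
\end{lem}

\begin{proof}
Let $1+z_i$ be the density of $U_i$ given $Y_1,\dots,Y_{i-1}$. Then $z_1=0$, $z_i\in\mathcal V$ and $|z_i|\leq1/4$. The conditional density of $Y_i$ is $(1+\T z_i)p$. By the chain rule and comparison with the $\chi^2$ divergence, the divergence is at most $\sum_i\E\|\T z_i\|^2\leq\tau^2\sum_i\E\|z_i\|^2$. Bayes' formula gives
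$$z_{i+1}(x)=\frac{\T[(1+z_i)h(\cdot,x)](Y_i)}{1+\T z_i(Y_i)}.$$
Integrating the square against the conditional density of $Y_i$, and then in $x$, we get
$$\E\|z_{i+1}\|^2\leq\frac43\,\E\int\|\T[(1+z_i)h(\cdot,x)]\|^2dx\leq\frac83\Big(\tau^2\|h\|^2+\frac{\E\|z_i\|^2}{16}\Big).$$
By induction, $\E\|z_i\|^2\leq4\tau^2\|h\|^2$.
\end{proof}

\begin{lem}\label{fisher}
Let $g=1+h$ be a symmetric transition density on $\TT$, with $|h|\leq1/4$, that is a polynomial in a real parameter with bounded kernels as coefficients. Suppose that, at a given value of the parameter, its derivative is $\dot h=\psi_1\otimes\psi_2+\psi_2\otimes\psi_1$. Then the Fisher information of $(Y_1,\dots,Y_{n+1})$ at this value is at most $Cn\,e(\psi_1)e(\psi_2)$, where $C$ is absolute and
$$e(\psi)=\|\T\psi\|^2+\iint h(x,y)^2\psi(y)^2dxdy.$$
\end{lem}

\begin{proof}
Extend $(U_i,Y_i)$ to a stationary sequence indexed by $\mathbb Z$, with natural filtration $(\mathcal F_i)$. The law of $U_1$ does not depend on the parameter. The score of the observations is therefore the conditional expectation of $\sum_{i=1}^n\xi_i$ given $Y_1,\dots,Y_{n+1}$, where $\xi_i=(\dot h/g)(U_i,U_{i+1})$. Put
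$$t_i=\E[\xi_i\mid U_{i-1},Y_i,Y_{i+1},U_{i+2}].$$
By the Markov property, $t_i$ is also the conditional expectation of $\xi_i$ given all the $Y_j$ and all the $U_j$ with $j\notin\{i,i+1\}$. This has two consequences. First, the score is also a conditional expectation of $\sum_{i=1}^nt_i$. Second, $\E[t_i\mid\mathcal F_{i-1}]=\E[\xi_i\mid\mathcal F_{i-1}]=0$, because $\int\dot h(x,y)dy=0$. As $t_i$ is $\mathcal F_{i+2}$-measurable, $t_i$ and $t_j$ are orthogonal when $|i-j|\geq3$. The information is thus at most $5n\E t_1^2$.

Write $g_x=g(x,\cdot)$. With respect to the product of its marginals, the vector $(U_0,Y_1,Y_2,U_3)$ has density at $(x,y_1,y_2,x')$ equal to
$$(\T\otimes\T)[(g_x\otimes g_{x'})g](y_1,y_2)\geq(3/4)^3.$$
The variable $t_1$ is the quotient of $(\T\otimes\T)[(g_x\otimes g_{x'})\dot h]$ by this density. Consequently
$$\E t_1^2\leq C\int\|\T(g_x\psi_1)\|^2dx\int\|\T(g_x\psi_2)\|^2dx.$$
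Since $\T$ is a contraction, $\int\|\T(g_x\psi)\|^2dx\leq2e(\psi)$, and the lemma follows.
\end{proof}

\end{document}
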